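# A Short Proof of the Invariance Theorem for Multicast Session Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization-based congestion control needs a rule for weighting a multicast session by its number of receivers. Shapiro, Towsley and Kurose justify proportional weights by an invariance theorem. For $n$ receivers, the ranking of all partitions into sessions survives every positive affine change of the common utility function if and only if the weights are proportional to session size, for sizes up to $n$. We prove this theorem in two short paragraphs. Comparing one session of $k$ receivers with $k$ unicast sessions determines its weight directly, with no functional equation to solve and no separate argument for constant weights. The same comparison shows that the weights must be proportional if even one partition remains optimal under all translations of utility.

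## 1 Introduction

A source whose receivers have different bandwidths may do better to divide them among several multicast sessions. In the optimization-based approach, the possible divisions are ranked by a weighted sum of session utilities. Since the unit and the zero point of utility are arbitrary, neither should affect the ranking.

The main theorem of Shapiro, Towsley and Kurose [1, Theorem 1] makes three assertions about this requirement: weights proportional to the number of receivers meet it, constant weights fail it outside degenerate cases, and only proportional weights meet it. Their proof gives a separate calculation for each of the first two assertions. The third is outlined in a footnote, which states that all partitions must have the same total weight and asserts that this system of equations forces proportionality.

In this paper we prove all three assertions without forming that system. We serve every receiver by unicast, merge $k$ of them into one session, and move the zero point of utility. The gain from merging changes at a rate equal to the weight of the new session minus $k$ times the unicast weight. Invariance forces this rate to be zero, which is already the desired conclusion.

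Section 2 reviews earlier work, and Section 3 gives the model. The theorem is proved in Section 4. Section 5 applies the same comparison to optimal partitions.

## 2 Background and Related Work

Kelly [2] and Low and Lapsley [3] treat rate control as the maximization of aggregate utility. Bonmariage and Leduc [4] survey this approach for unicast and multicast. Yang, Kim and Lam [5] give an algorithm for partitioning multicast receivers so as to maximize the sum of their utilities.

Shapiro, Towsley and Kurose [1] give the only earlier proof of the invariance theorem known to us.¹ The model and the axiom below are theirs. So are the argument that proportional weights suffice and the idea of reversing a preference by translating utility, which they apply to constant weights. Our contribution is to apply that idea to a pair of partitions for which their equal-weight condition is the conclusion itself. One calculation then replaces both their treatment of constant weights and the two steps that they leave to the reader.

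Invariance under a common positive affine transformation is known in social choice as *cardinal full comparability*; see Roberts [6] and, for control applications, Shilov et al. [7]. Comparing a group with its members taken singly is also a classical device, used to recognize inessential games in cooperative game theory [8]. Our proofs use no result from any of these works.

¹ Our comparison is with the technical report [1]. We have not examined its later published versions.

## 3 Problem Formulation

Fix a set of $n\ge 1$ receivers, and let $\mathcal P$ be the set of all its partitions into nonempty blocks. Each block $B$ of a partition $P$ is served by one session, at a rate $X(P,B)$. The *rate allocation function* $X$ is arbitrary. In particular, merging some sessions may change the rates of all the others.

A real-valued *base utility function* $u$ assigns a utility to each rate, and a *scaling function* $f:\{1,\dots,n\}\to\mathbb R$ assigns a weight to each session size. The aggregate utility of $P$ is

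$$
U_u(P)=\sum_{B\in P} f(|B|)\,u\bigl(X(P,B)\bigr). \tag{1}
$$

For a constant $\kappa$, the *sender-oriented* and *receiver-oriented* scaling functions are

$$
f_{snd}(k)=\kappa, \qquad f_{rcv}(k)=\kappa k .
$$

In [1], $u$ is increasing and concave and $f$ is monotonic. We need neither assumption. The transformations used below preserve monotonicity and concavity of $u$, strict or not, so the proofs also stay within that narrower class.

## 4 Invariant Multicast Utility Functions

### 4.1 The Session-Splitting Problem

The following axiom says that the preference between two ways of splitting the receivers does not depend on the unit or zero point of utility.

**Axiom 1** *For every $v=\alpha u+\beta$ with $\alpha>0$ and $\beta\in\mathbb R$, and all $P,Q\in\mathcal P$,*

$$
U_u(P)\ge U_u(Q)\iff U_v(P)\ge U_v(Q).
$$

**Theorem 1** *Fix $n$, any base utility function $u$ and any rate allocation function $X$. Then Axiom 1 holds if and only if*

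$$
f(k)=k\,f(1)\qquad\text{for } 1\le k\le n. \tag{2}
$$

*Thus the receiver-oriented scaling functions, and no others, satisfy the axiom. In particular, $f_{snd}$ violates it whenever $n\ge2$ and $\kappa\ne0$.*

**Proof:** If (2) holds, the weights in every partition add up to $nf(1)$. Hence $U_v=\alpha U_u+\beta nf(1)$, which ranks partitions as $U_u$ does.

Conversely, fix $k\le n$. Let $Q$ be the partition into singletons, and obtain $P$ from $Q$ by merging $k$ of them. Adding $\beta$ to $u$ adds $\beta f(|B|)$ to the term of each block $B$ in (1), whatever its rate. The increments of the $n-k$ unmerged singletons are the same in $P$ and $Q$, so

$$
U_{u+\beta}(P)-U_{u+\beta}(Q)=U_u(P)-U_u(Q)+\beta\,\bigl(f(k)-kf(1)\bigr). \tag{3}
$$

Unless $f(k)=kf(1)$, the right side takes both signs as $\beta$ varies, contrary to Axiom 1. □

### 4.2 Scope of the Theorem

Theorem 1 holds for each $u$ and $X$ separately, so it makes no difference whether the axiom is imposed for one such pair or for all of them. We have written out three conditions that are implicit in [1]. None can be removed.

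- **Positive scale:** The axiom must be read with $\alpha>0$. Take $n=2$, $f(k)=k$ and $u=\log$, with rate $1$ for the joint session and rates $1$ and $2$ after splitting. Splitting is strictly preferred under $u$, but not under $\alpha u+\beta$ for any $\alpha\le0$. The uniqueness argument uses only $\alpha=1$.

- **Nondegenerate constant weights:** If $n=1$ or $\kappa=0$, then $f_{snd}$ and $f_{rcv}$ are the same function on $\{1,\dots,n\}$. In all other cases $f_{snd}$ fails (2) at $k=2$, since $\kappa\neq2\kappa$.

- **Sizes up to $n$:** Weights of larger sessions do not occur in (1), so the axiom cannot constrain them. If one function $f$ on the positive integers satisfies the axiom for arbitrarily large receiver sets, Theorem 1 gives $f(k)=kf(1)$ for every $k$.

## 5 Consequences for Optimal Splitting

Axiom 1 concerns the whole ranking, whereas a network needs only a best partition. The conclusion of [1] describes the theorem in terms of the optimal solution. Equation (3) shows that this apparently weaker form of invariance selects the same weights.

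**Corollary 1** *Fix $n$, $u$ and $X$. There is a partition $P^*$ that maximizes $U_{u+\beta}$ over $\mathcal P$ for every $\beta\in\mathbb R$ if and only if (2) holds.*

**Proof:** If (2) holds, Theorem 1 shows that any maximizer of $U_u$ on the finite set $\mathcal P$ will serve.

Conversely, suppose $P^*$ exists. For each partition $P$, the difference $U_{u+\beta}(P^*)-U_{u+\beta}(P)$ is a nonnegative affine function of $\beta\in\mathbb R$, and is therefore constant. Subtracting two such differences shows that the left side of (3) is constant in $\beta$. Hence $f(k)=kf(1)$ for each $k\le n$. □

## 6 Conclusion

We proved the invariance theorem of Shapiro, Towsley and Kurose with one comparison for each session size. If a session of $k\le n$ receivers does not weigh exactly as much as $k$ unicast sessions, then the zero point of utility can decide whether those receivers should be served together or separately. This observation rules out all nonproportional weights at once, whatever the rate allocation and base utility function.
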